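# The worst case of the arc-wise maximum mean cut algorithm for minimum cost circulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual algorithm that selects a cut of maximum surplus per arc is known to be strongly polynomial. We determine its worst case. With $n$ nodes and $m$ arcs ($n\le m\le n^2$), of which $k$ have finite capacity, it is $\Theta(nm(n+k))$ iterations. This is $\Theta(nm^2)$ for general networks and $\Theta(n^2m)$ for uncapacitated ones. The examples have no parallel arcs and work for every way of breaking ties. We also show that if the usual step is replaced by an exact line search, the algorithm is no longer polynomial, and from irrational starting prices it may converge to a nonoptimal solution.

*network flow; minimum cost circulation; dual algorithm; maximum mean cut; lower bound*

## 1. Introduction

Consider a connected directed graph $G=(N,A)$ with $n$ nodes, $m$ arcs and no loops. Arc $a$ has a cost $c_a$, a finite lower bound $l_a$, and an upper bound $u_a\ge l_a$. It is *capacitated* if $u_a<\infty$, and $k$ denotes the number of capacitated arcs. A *circulation* is any vector in $R^A$ that conserves flow at all nodes. We study the problem

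$$\min\Big\{\sum_{a\in A}c_ax_a \;\Big|\; x\text{ is a circulation},\ l\le x\le u\Big\}, \tag{1.1}$$

and assume that it has an optimal solution. For $k=0$ this is the uncapacitated transshipment problem in the variables $x-l$. Given prices $p\in R^N$, the reduced cost of $a=(i,j)$ is $c^p_a=c_a-p_i+p_j$. The prices are *feasible* if $c^p_a\ge0$ on all uncapacitated arcs. The dual problem is to maximize, over feasible prices,

$$\sum_{a\mid c^p_a>0} l_ac^p_a+\sum_{a\mid c^p_a<0}u_ac^p_a. \tag{1.2}$$

Hassin (1992) compared dual algorithms that repeatedly raise the prices of a set of nodes, chosen to maximize the mean rate of improvement of (1.2). He showed that taking the mean over nodes can require exponentially many iterations. Taking it over the arcs of the cut gives a strongly polynomial algorithm, by a theorem of Ervolina and McCormick.

We determine how far this positive result can be improved. For $n\le m\le n^2$, the arc-wise rule takes $\Theta(nm(n+k))$ iterations in the worst case. Thus it may need $\Omega(n^5)$ iterations on dense graphs without parallel arcs. Section 2 reviews earlier bounds and states the result, and Sections 3 and 4 prove it. Section 5 considers two ways in which one might try to do better: counting the arcs in one direction only, and taking longer steps.

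## 2. The dual approach

For feasible prices $p$, the *modified bounds* $[l^p_a,u^p_a]$ are $[l_a,l_a]$, $[l_a,u_a]$ or $[u_a,u_a]$, according as $c^p_a$ is positive, zero or negative. A *cut* is a nonempty proper subset $M$ of $N$. Its *surplus* is

$$S^p(M)=\sum_{a\text{ enters }M}l^p_a-\sum_{a\text{ leaves }M}u^p_a .$$

This number, which may be $-\infty$, is the rate of change of (1.2) when the prices in $M$ are raised. The prices are optimal exactly when no cut has positive surplus (Hassin, 1983). Let $d(M)$ be the number of arcs that *cross* $M$, that is, enter or leave it.

The *arc-wise algorithm* starts from any feasible prices. While they are not optimal, it selects a cut maximizing the *mean surplus* $S^p(M)/d(M)$. It raises the prices in $M$ uniformly until a nonzero reduced cost becomes zero, and we say that the corresponding arc *blocks*. Some arc must block because (1.1) is feasible, and the new prices are again feasible.

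Let $\rho(p)$ be the least $z\ge0$ for which some circulation $f$ satisfies

$$l^p_a-z\le f_a\le u^p_a+z,\qquad a\in A. \tag{2.1}$$

We call a circulation satisfying (2.1) with $z=\rho(p)$ a *certificate* for $p$.

**Theorem 2.1** (Hassin, 1992). *If $p$ is feasible and not optimal, then $\rho(p)$ equals the maximum mean surplus of a cut.*

With infinite upper bounds allowed, this follows from the circulation theorem of Hoffman (1960): for $z\ge0$, a circulation satisfying (2.1) exists if and only if $S^p(M)\le z\,d(M)$ for every cut.

**Theorem 2.2** (Ervolina and McCormick, 1993; Theorem 4.2 in Hassin, 1992). *The arc-wise algorithm is strongly polynomial.*

The standard analysis shows that $\rho$ shrinks by a factor $1-1/m$ within $O(m)$ iterations. This gives $O(m^2\log(mU))$ iterations when the finite bounds are integers of absolute value at most $U$. Shigeno, Iwata and McCormick (2000) survey such results. For the primal counterpart, due to Goldberg and Tarjan (1989), the worst case is known.

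**Theorem 2.3** (Radzik and Goldberg, 1994). *Minimum mean cycle canceling takes $\Theta(nm^2)$ iterations in the worst case.*

Radzik and Goldberg also gave a version of the dual algorithm that takes $O(nm^2)$ iterations. We know of no earlier matching lower bound for the dual algorithm. Exchanging cycles and cuts in a primal example requires planarity, so it does not supply dense examples. Our main result is the following.

**Theorem 2.4.** *Let $n$ be sufficiently large, $n\le m\le n^2$ and $0\le k\le m$. Over networks with at most $n$ nodes, $m$ arcs and $k$ capacitated arcs, the largest number of iterations of the arc-wise algorithm is*

$$\Theta\big(nm(n+k)\big).$$

*If the finite bounds must be integers of absolute value at most $U$, where $U\ge n$, it is*

$$\Theta\big(nm\min\{n+k,\ \log U\}\big).$$

For $k=\Theta(m)$ the first upper bound has the same order as that of Radzik and Goldberg, and our contribution is the example. For $k=O(n)$ it is smaller than theirs by a factor $m/n$. The bound in terms of $U$ improves the standard one by the same factor.

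## 3. The upper bound

We count how often arcs change the direction in which they cross the selected cut. Each change forces the certificate to move, and we bound its total movement.

Fix the first $T$ iterations of a run. Iteration $t$ starts with prices $p^t$ and selects $M_t$. Write $\rho_t$, $l^t$, $u^t$ for the quantities belonging to $p^t$. The first lemma is the usual starting point in proofs of Theorem 2.2.

**Lemma 3.1.** *Let $f$ be any certificate for $p^t$.*

(i) *If $a$ enters $M_t$, then $f_a=l^t_a-\rho_t$ and $u^{t+1}_a=l^t_a$.*

(ii) *If $a$ leaves $M_t$, then $f_a=u^t_a+\rho_t$ and $l^{t+1}_a=u^t_a$.*

(iii) *$l^{t+1}_a-\rho_t\le f_a\le u^{t+1}_a+\rho_t$ for all $a$. Hence $\rho_{t+1}\le\rho_t$.*

**Proof.** The net flow of $f$ into $M_t$ is zero. By (2.1) it is at least $S^{p^t}(M_t)-\rho_td(M_t)=0$. All the inequalities used are therefore equalities, which gives the values of $f_a$.

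The reduced cost of an entering arc increases. If it was negative, it remains nonpositive, and $l^t_a=u_a=u^{t+1}_a$. Otherwise it is positive after the step, and $l^t_a=l_a=u^{t+1}_a$. Leaving arcs are symmetric. The other modified bounds do not change, so (iii) follows. □

A *reversal* is a triple $(a,s,t)$, with $s<t\le T$, such that $a$ crosses $M_s$ and $M_t$ in opposite directions and crosses no selected cut in between. Let $R$ be the number of reversals. Between two blockings of the same arc, its reduced cost must leave zero and return, which requires a reversal. Therefore

$$T\le m+R. \tag{3.1}$$

We need two proximity lemmas of a standard kind. The second is a form of the arc-fixing argument of Tardos (1985). Both use *conformal decomposition*: a circulation $h$ is a sum of positive flows around simple cycles, which traverse an arc $a$ forward only if $h_a>0$ and backward only if $h_a<0$.

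**Lemma 3.2.** *Suppose that some circulation lies in a product of closed intervals $\prod_a I_a$. For every circulation $g$ there is a circulation $g'$ in this product with*

$$\|g'-g\|_1\le n\sum_a\operatorname{dist}(g_a,I_a).$$

**Proof.** Choose $g'$ to minimize $\|g'-g\|_1$, and decompose $g'-g$ conformally. By minimality, each cycle contains an arc on which $g'_a$ cannot move toward $g_a$ within $I_a$. On such an arc $|g'_a-g_a|=\operatorname{dist}(g_a,I_a)$. The cycle flows thus have total value at most $\sum_a\operatorname{dist}(g_a,I_a)$, and each cycle has at most $n$ arcs. □

Fix a basic optimal solution $x$ of (1.1), and put

$$e_a(p)=\operatorname{dist}\big(x_a,[l^p_a,u^p_a]\big).$$

**Lemma 3.3.** *For all feasible $p$ and all arcs $a$, $e_a(p)\le m\rho(p)$.*

**Proof.** Write $\rho=\rho(p)$ and assume $e_a(p)>\rho$. Take a certificate $f$ and decompose $x-f$ conformally. We claim that each cycle through $a$ has an arc $b\ne a$ with $|x_b-f_b|\le\rho$.

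Suppose that some cycle through $a$ has none. A forward arc $b\neq a$ satisfies $x_b>f_b+\rho\ge l^p_b$, so $x_b>l_b$ and $c^p_b\ge0$. Similarly, a backward arc $b\ne a$ satisfies $x_b<u_b$ and $c^p_b\le0$.

If $x_a>u^p_a+\rho$, then $a$ is forward, $x_a>l_a$ and $c^p_a>0$. Otherwise $x_a<l^p_a-\rho$, and then $a$ is backward, $x_a<u_a$ and $c^p_a<0$. The cycle therefore has positive cost, and $x$ can be improved by sending flow around it in the opposite direction. This contradiction proves the claim.

It follows that $|x_a-f_a|\le(m-1)\rho$. Now use (2.1). □

**Theorem 3.4.** *The arc-wise algorithm stops after at most $m+\frac12(n+1)m(n+k-1)$ iterations.*

**Proof.** Let $\tau_t=1/\rho_t$ for $t\le T$. This sequence is nondecreasing. Define

$$I^t_a=\big[\tau_t(l^t_a-x_a)-1,\ \tau_t(u^t_a-x_a)+1\big],$$

and, for $t<T$,

$$\varepsilon^t_a=(\tau_{t+1}-\tau_t)\,e_a(p^{t+1}).$$

A circulation $g$ lies in $\prod_aI^t_a$ exactly when $x+\rho_tg$ is a certificate for $p^t$. For such a $g$, Lemma 3.1(iii) gives

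$$\tau_t(l^{t+1}_a-x_a)-1\le g_a\le\tau_t(u^{t+1}_a-x_a)+1,$$

so $\operatorname{dist}(g_a,I^{t+1}_a)\le\varepsilon^t_a$. By Lemma 3.2 we can successively choose circulations $g^t\in\prod_aI^t_a$ with

$$\|g^{t+1}-g^t\|_1\le n\sum_a\varepsilon^t_a. \tag{3.2}$$

Consider a reversal $(a,s,t)$ in which $a$ leaves $M_s$ and enters $M_t$. By Lemma 3.1, the bounds $u^s_a,l^{s+1}_a,\dots,l^t_a$ have a common value $b$, and

$$g^s_a=\tau_s(b-x_a)+1,\qquad g^t_a=\tau_t(b-x_a)-1.$$

Since $b-x_a\le e_a(p^{r+1})$ for $s\le r<t$, we obtain

$$2=g^s_a-g^t_a+(\tau_t-\tau_s)(b-x_a)\le\sum_{r=s}^{t-1}\big(|g^{r+1}_a-g^r_a|+\varepsilon^r_a\big). \tag{3.3}$$

The last sum is also at least 2 for a reversal in the other direction, by symmetry. Different reversals of one arc use disjoint ranges of $r$. Summing over all reversals and applying (3.2) gives

$$2R\le(n+1)\sum_a\sum_{t<T}\varepsilon^t_a. \tag{3.4}$$

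Let $\Gamma_a$ be the set of finite positive numbers among $x_a-l_a$ and $u_a-x_a$. Every nonzero value of $e_a$ belongs to $\Gamma_a$. Since $x$ is basic, at most $n-1$ arcs lie strictly between their bounds. Hence $\sum_a|\Gamma_a|\le n+k-1$.

Fix $a$ and $\gamma\in\Gamma_a$. Whenever $e_a(p^{t+1})=\gamma$, Lemma 3.3 gives $\tau_{t+1}\le m/\gamma$. The corresponding terms $\varepsilon^t_a=\gamma(\tau_{t+1}-\tau_t)$ thus sum to at most $m$. So the double sum in (3.4) is at most $m(n+k-1)$, and (3.1) completes the proof. □

**Theorem 3.5.** *If the finite bounds are integers of absolute value at most $U$, where $U\ge1$, the algorithm stops after at most $m+nm\ln(mU)$ iterations.*

**Proof.** Here $1/m\le\rho_T\le\rho_1\le U$. Lemmas 3.1(iii) and 3.2 provide certificates $f^t$ with

$$\|f^{t+1}-f^t\|_1\le nm(\rho_t-\rho_{t+1}).$$

For a reversal $(a,s,t)$, Lemma 3.1 gives $|f^s_a-f^t_a|=\rho_s+\rho_t\ge\rho_s$. Consequently $\sum_{r=s}^{t-1}|f^{r+1}_a-f^r_a|/\rho_r\ge1$. Summing over the reversals,

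$$R\le nm\sum_{r<T}\frac{\rho_r-\rho_{r+1}}{\rho_r}\le nm\ln\frac{\rho_1}{\rho_T}\le nm\ln(mU).$$

The theorem follows from (3.1). □

## 4. The lower bound

The next theorem, together with Theorems 3.4 and 3.5, proves Theorem 2.4.

**Theorem 4.1.** *Let $n,m,k$ be as in Theorem 2.4, and let $U\ge2$. There is a network with at most $n$ nodes, $m$ arcs and $k$ capacitated arcs on which every run of the arc-wise algorithm from $p=0$ takes*

$$\Omega\big(nm\min\{n+k,\ \log U\}\big)$$

*iterations. The network has no parallel arcs, and its arcs come in opposite pairs. Its finite bounds are integers in $[0,U]$, and its costs are integers of absolute value $O(nm^2)$. Every step of the run is the longest one that keeps the prices feasible.*

The example has three parameters $J,K,L$. Two nodes, joined by a path of length $L$, rise alternately, and each rise takes $L$ iterations. They alternate because a rising node picks up other nodes, which add arcs to its cut. Two further nodes periodically take over these loads, so that $O(J)$ loads suffice for $J^2$ alternations. The process is repeated $K$ times with geometrically decreasing surpluses.

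Nested repetitions of this sort occur in Hassin's (1992) node-wise example. Driving one subnetwork back and forth with geometrically decreasing data is familiar from primal examples (Radzik and Goldberg, 1994; Cornelissen and Manthey, 2015).

**Proof.** We first allow parallel arcs, nonzero starting prices and $4K$ capacitated arcs. Let $J,K,L$ be positive integers with $K\le(J+1)^2$, and put

$$Q=J+1,\qquad W=51Q,\qquad B=11QW,$$

$$D_2=L,\qquad D_3=JL,\qquad D_4=J^2L.$$

*The network.* An *edge* is a pair of opposite arcs. Unless stated otherwise, an arc has bounds $[0,\infty)$ and cost $(K+2)D_4$. All prices will stay in $[0,(K+1)D_4]$, so arcs with this cost never block and contribute nothing to a surplus. There are a *root* $0$, four *drivers* $1,2,3,4$, and the following parts.

(a) A *chain* of $L$ edges runs through nodes $q_0=1,q_1,\dots,q_L=2$. Arc $(q_{h-1},q_h)$ has cost 1 and its opposite has cost 0. Feasibility thus requires each *gap* $p_{q_{h-1}}-p_{q_h}$ to lie in $[0,1]$.

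(b) For each of the five pairs of drivers $i<j$ with $j\in\{3,4\}$, there are $Q$ *loads* $v=v(i,j,h)$, $h=0,\dots,J$. Load $v$ has one edge to $i$ and one to $j$. Arc $(i,v)$ has cost 0, and arc $(j,v)$ has cost $-hD_{j-1}$. Feasibility requires

$$p_v\ge\max\{p_i,\ p_j+hD_{j-1}\}. \tag{4.1}$$

The load also has 6 edges to the root if $j=3$, and $W$ such edges if $j=4$. This number is its *weight*. A load *touches* one of its two drivers if the arc from that driver has reduced cost zero.

(c) Driver $i$ has $b_i$ edges to the root, where

$$b_1=B-W-2Q-6,\quad b_2=b_1+3,\quad b_3=B-W+13Q,\quad b_4=B+JW-3Q.$$

Note that $Q^2\le b_i\le W^2$. Among these edges are $K$ *supply edges*, indexed by $s=0,\dots,K-1$. In supply edge $s$, arc $(0,i)$ has bounds $[0,2^{K-1-s}]$ and cost $-(s+1)D_4$.

Initially the root, drivers and chain nodes have price zero, and (4.1) holds with equality.

*The schedule.* A *move* of driver $\mu$ is a sequence of iterations whose cuts contain $\mu$ but neither the root nor another driver. We claim that every run consists of these moves:

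- For each phase $s=0,\dots,K-1$:
  - For $\alpha=0,\dots,J-1$:
    - For $\beta=0,\dots,J-1$: driver 1 rises by $L$, and then driver 2 rises by $L$.
    - Then driver 3 rises by $D_3$.
  - Then driver 4 rises by $D_4$.

We also claim that the prices remain integral, that (4.1) remains an equality, and that each move of driver 1 or 2 takes $L$ iterations. The run then has at least $2KJ^2L$ iterations.

We prove the claims by induction on the iterations. Suppose that they hold so far, and that the schedule calls for driver $\mu$ to begin or continue a move.

*Surpluses.* Only arcs out of the root can have a positive modified lower bound, so no cut containing the root has positive surplus. Call a cut *admissible* if it avoids the root and has finite surplus. Such a cut $M$ contains every load that touches one of its drivers. If $X$ is its set of drivers, then

$$S^p(M)=\sum_{i\in X}F_i,\qquad\text{where } F_i=2^{K-\lfloor p_i/D_4\rfloor}-1.$$

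In phase $s$ all drivers have price at least $sD_4$, and $p_\mu<(s+1)D_4$. Hence $F_\mu>0$ and $F_i\le F_\mu$ for all $i$. If $\mu=4$, the other drivers have reached $(s+1)D_4$, and $F_i\le F_4/2$ for $i\ne4$.

*Numbers of edges.* Let $E(M)=d(M)/2$. The schedule gives $0\le p_i-p_j\le D_j$ for each pair in (b). Exactly $1+\lfloor(p_i-p_j)/D_{j-1}\rfloor$ loads of that pair therefore touch $i$.

Let $y_i$ be the number of non-chain edges at driver $i$, plus the weight of the loads that touch $i$ and belong to pairs $(i,j)$ with $j>i$. Then

$$
\begin{aligned}
y_1&=B+6\lfloor(p_1-p_3)/D_2\rfloor+W\lfloor(p_1-p_4)/D_3\rfloor,\\
y_2&=B+3+6\lfloor(p_2-p_3)/D_2\rfloor+W\lfloor(p_2-p_4)/D_3\rfloor,\\
y_3&=B+16Q+W\lfloor(p_3-p_4)/D_3\rfloor,\\
y_4&=B+JW.
\end{aligned}
$$

No load's weight is counted twice here. If $X$ contains exactly one driver of a pair, then $Q$ driver–load edges of that pair cross $M$. If it contains both, then $\sum_{i\in X}y_i$ counts $2Q$ such edges that do not cross. There are five pairs, and $\{1,2\}$ is not one of them. Thus every admissible cut satisfies

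$$E(M)\ge\sum_{i\in X}y_i-\begin{cases}0,&X\subseteq\{1,2\},\\10Q,&\text{otherwise.}\end{cases} \tag{4.2}$$

Let $E^*$ be the minimum of $E(M)$ over admissible cuts with $X=\{\mu\}$, and put $\sigma=E^*-y_\mu$. A minimizing cut contains precisely the loads touching $\mu$, since including any other load adds at least its weight. Its chain nodes, and the value of $\sigma$, are as follows.

- If $\mu=1$, then $p_1-p_2<L$, so some gap is 0. The cut contains an initial part of the chain ending at such a gap, and $\sigma=1$.
- If $\mu=2$, then $p_1>p_2$, so some gap is 1. The cut contains a final part of the chain beginning at such a gap, and $\sigma=1$.
- If $\mu=3$ or $4$, the cut contains no chain node. Here $\sigma$ is the weight of the touching loads from pairs $(i,\mu)$ with $i<\mu$. So $0\le\sigma\le12Q$ for $\mu=3$, and $0\le\sigma\le3QW$ for $\mu=4$.

*The selected cut.* For $i\ne\mu$, put $\eta_i=0$ if $\{i,\mu\}=\{1,2\}$, and $\eta_i=10Q$ otherwise. We verify that

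$$y_i>\frac{F_i}{F_\mu}E^*+\sigma+\eta_i,\qquad i\ne\mu. \tag{4.3}$$

For $\mu\le3$, write $Y=B+W\alpha$.

If $\mu=1$, then $y_1=Y+6\beta$ and $y_2=y_1+3$. If $\mu=2$, then $y_2=Y+6\beta+3$ and $y_1\ge y_2+3$. In both cases $E^*+\sigma=y_\mu+2<Y+6Q$, while $y_3,y_4\ge Y+16Q$. This gives (4.3).

If $\mu=3$, then $y_3=Y+16Q$ and $p_1=p_2=p_4+(\alpha+1)D_3$. Hence, for $i\ne3$,

$$E^*+\sigma+10Q\le Y+50Q<Y+W\le y_i.$$

If $\mu=4$, then $E^*\le B+4QW$. Hence, for $i\ne4$,

$$\tfrac12E^*+\sigma+10Q\le\tfrac12B+5QW+10Q<B\le y_i.$$

This proves (4.3).

Now let $X$ be nonempty and different from $\{\mu\}$. Sum (4.3) over $X\setminus\{\mu\}$, and add $y_\mu=E^*-\sigma$ if $\mu\in X$. If $X\not\subseteq\{1,2\}$, at least one of the terms $\eta_i$ in this sum is $10Q$. By (4.2),

$$E(M)>\frac{E^*}{F_\mu}\sum_{i\in X}F_i .$$

So $M$ has mean surplus less than $F_\mu/(2E^*)$. Admissible cuts with $X=\emptyset$ have surplus zero. The algorithm must therefore select one of the minimizing cuts with $X=\{\mu\}$ described above.

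*The step.* The step length is a positive integer. Loads touching $\mu$ rise with it. Every other load keeps touching a stationary driver. As the prices remain feasible, (4.1) remains an equality.

For $\mu=1$ or $2$, the chain arc leaving the cut has reduced cost 1. The step is 1, and the move takes $L$ iterations. For $\mu=3$ or $4$, the move is due to end at $p_\mu=p_1$. Until then, the load $v(1,\mu,0)$ stays at price $p_1$, outside the cut. The arc from $\mu$ to this load prevents overshooting and blocks at the end of the move. This completes the induction.

A supply arc can block only at the end of a move, and at that moment an uncapacitated arc leaving the cut blocks too. Thus no step could be lengthened without losing feasibility.

*Removing capacities.* Supply edge $s$ of driver $i$ can be replaced by a new node $z$ and uncapacitated edges $\{0,z\}$ and $\{z,i\}$. Give $(0,z)$ lower bound $2^{K-1-s}$, give $(z,i)$ cost 0, and give $(z,0)$ cost $(s+1)D_4$. All other data have their default values. Start with $p_z=0$. Problem (1.1) stays feasible, since the required flow can return along $(z,0)$.

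While $p_z=p_i<(s+1)D_4$, an admissible cut containing $z$ must contain $i$. Adding $z$ to an admissible cut containing $i$ increases the surplus and leaves $E(M)$ unchanged. So a selected cut contains both nodes or neither. Once $p_z=(s+1)D_4$, no admissible cut contains $z$.

In both periods the two new edges therefore contribute the same surplus and edge count as the edge they replace. Arc $(z,0)$ blocks exactly when the supply arc did. The run is unchanged.

*Removing parallel arcs.* Replace the root and each driver by a path of $W$ nodes with equal prices, whose arcs in both directions are uncapacitated and have cost zero. A cut of finite surplus cannot split such a path. Since $b_i\le W^2$ and each load has weight at most $W$, the parallel edges can be spread over distinct pairs of nodes. Again the run is unchanged. Finally, replacing the costs by the initial reduced costs lets the run start at $p=0$.

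*Choosing the parameters.* For a small absolute constant $\delta>0$, take

$$Q=\lfloor\delta\sqrt m\rfloor,\qquad L=\lfloor\delta n\rfloor,\qquad K=\min\big\{Q^2,\ L+\lfloor k/4\rfloor,\ \lfloor\log_2U\rfloor\big\}.$$

At each driver keep $\min\{K,\lfloor k/4\rfloor\}$ supply edges and replace the others, of which there are at most $L$. The network has $O(Q+L)$ nodes and $O(Q^2+L)$ arcs. For small $\delta$ these numbers are at most $n$ and $m$. The costs have absolute value $O(KJ^2L)=O(nm^2)$. Since $n+k\le2m$, we have $K=\Omega(\min\{n+k,\log U\})$, and $2KJ^2L$ has the asserted order. □

## 5. Other dual rules

Hassin (1992) also considers dividing the surplus by the number of entering arcs alone, or of leaving arcs alone. He reports that McCormick proved these rules polynomial. We assign infinite mean to a cut with positive surplus and zero denominator.

**Theorem 5.1.** *Theorem 2.4 holds for both one-sided rules.*

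**Proof.** In the networks of Theorem 4.1, every cut has $d(M)/2$ arcs in each direction. The three rules coincide there, which gives the lower bounds.

For the upper bounds, suppose that entering arcs are counted; the other case is symmetric. No reversal occurs during the initial iterations with infinite mean, so there are at most $m$ of them. After that, define $\rho$ with the right-hand side of (2.1) replaced by $u^p_a$. By Hoffman's theorem it is finite and, for nonoptimal prices, equals the maximum mean.

Lemma 3.1 holds with $f_a=u^t_a$ in (ii) and with upper limit $u^{t+1}_a$ in (iii). In particular, $\rho$ stays finite. Lemma 3.3 holds because the new $\rho$ is at least the old one.

In the proof of Theorem 3.4, omit the term $+1$ from $I^t_a$. The constant 2 in (3.3) and (3.4) becomes 1. In the proof of Theorem 3.5, now $\rho_1\le mU$. The inequality $|f^s_a-f^t_a|\ge\rho_s$ still holds when $a$ enters $M_s$ and leaves $M_t$. The two kinds of reversal alternate on each arc, so at least $(R-m)/2$ are of this kind. Both bounds change only by constant factors. □

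Another natural modification is *exact line search*: select the cut by the arc-wise rule, but raise its prices by the amount that maximizes (1.2). This step gains at least as much as the usual step from the same prices. However, it can carry a reduced cost through zero, so Lemma 3.1 no longer applies, and Theorem 2.2 fails.

**Theorem 5.2.** *Suppose that the arc-wise rule is used with exact line search.*

(i) *For every integer $C\ge2$ there is a network with 3 nodes and 13 arcs on which the algorithm takes at least $C-1$ iterations from integral starting prices. Its costs are integers in $[-C,1]$, and its finite bounds are integers in $[-4,4]$.*

(ii) *There is a network with 11 nodes and integer data on which, from suitable irrational prices, the algorithm runs forever and converges to nonoptimal prices.*

*In the iterations concerned, the cut and the step are unique.*

Both networks have parallel arcs. These can be removed as in Section 4, at the cost of a constant number of extra nodes and arcs. Part (ii) is in the spirit of the irrational example of Ford and Fulkerson (1962) and of Wolfe's (1975) example for nonsmooth steepest descent.

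**Proof.** A *spring* of strength $\gamma$ between $i$ and $j$ is an arc with cost 0 and bounds $[-\gamma,\gamma]$. It contributes $-\gamma|p_i-p_j|$ to (1.2).

(i) Join node 0 to each of nodes 1 and 2 by five arcs directed away from 0, with bounds $[0,1]$ and cost $-C$. Join 1 and 2 by a spring of strength 4, and by two opposite arcs with bounds $[0,\infty)$ and cost 1. Start with $p_0=p_1=0$ and $p_2=1$.

Suppose that $p_0=0$, $p_i=t$ and $p_j=t+1$, where $\{i,j\}=\{1,2\}$ and $t\le C-2$. The cut $\{i\}$ has mean surplus $9/8$, the cut $\{1,2\}$ has mean surplus 1, and all other surpluses are negative. As $p_i$ rises, (1.2) has slope 9 up to $p_i=t+1$ and slope 1 up to $p_i=t+2$. Beyond that the prices are infeasible. We reach the same situation with $t+1$ in place of $t$, which proves (i).

(ii) Take a root 0 and nodes $v_j,w_j$, with indices modulo 5. An *idle* arc has bounds $[0,\infty)$, cost 2 and arbitrary direction. For each $j$ include:

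- arcs $(0,v_j)$ and $(0,w_j)$ of cost $-1$, with bounds $[0,19]$ and $[0,12]$ respectively;
- a spring of strength 21 between $v_j$ and $v_{j+1}$, and a spring of strength 1 between $w_j$ and $w_{j+2}$;
- 14 idle arcs between $v_j$ and the root, and three idle arcs between $v_j$ and each of $w_j,w_{j+1}$.

Let $\lambda\in(0,1)$ satisfy $\lambda^2+\lambda^3=1$. Then also $1-\lambda=\lambda^5$. Give the root price zero and the other nodes the prices below.

| $j$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| price of $v_j$ | $-\lambda^2$ | $-\lambda^3$ | $-\lambda^4$ | $-\lambda^5$ | $-\lambda^6$ |
| price of $w_j$ | $-\lambda$ | $-1$ | $-\lambda$ | $-\lambda^2$ | $-\lambda^3$ |
| excess of $v_j$ | 61 | 19 | 19 | 19 | $-23$ |
| excess of $w_j$ | 13 | 14 | 13 | 10 | 10 |

Only the spring between $w_0$ and $w_2$ has reduced cost zero. On every other arc the modified bounds fix the flow, and the table gives the resulting net inflow, or *excess*, at each node. The root has excess $-155$. The surplus of a cut is its total excess, minus 1 if it separates $w_0$ from $w_2$.

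The cut $M^*=\{v_0,w_0,w_1\}$ has surplus 87 and 29 crossing arcs, so its mean surplus is 3. To see that it is selected, maximize

$$H(M)=S^p(M)-3d(M)$$

over sets avoiding the root, with $H(\emptyset)=0$.

Adding $v_j$ with $j\ne0$ increases the surplus by at most 19 and increases $d$ by at least $15-8=7$. Hence no maximizer contains such a node.

Adding $w_j$ increases the surplus by an amount between 10 and 14. If the set contains $v_j$ or $v_{j-1}$, then $d$ increases by at most 3, so $H$ increases. Otherwise $d$ increases by at least $7-2=5$, so $H$ decreases. The only possible maximizers are therefore $\emptyset$ and $M^*$. Both have $H=0$, so every other cut avoiding the root has mean surplus below 3.

A cut containing the root has surplus at most the negative of the total excess of its complement. This can be positive only if the cut omits $v_4$. In that case the surplus is at most 23 and at least 15 arcs cross. Thus $M^*$ is the unique maximum mean cut.

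Raise $M^*$ by $\lambda^3$. The prices of $v_0,w_0,w_1$ become $-\lambda^7,-\lambda^4,-\lambda^2$. Just before this point, $v_0$ and $w_0$ are above both their spring neighbors, and $w_1$ is below both of its spring neighbors. The slope of (1.2) is then

$$19+12+12-42-2+2=1.$$

At this point $w_1$ meets $w_3$, and the slope becomes $-1$. By concavity, $\lambda^3$ is the unique optimal step.

After the indices are shifted by one, the new prices are $\lambda$ times the old ones. The network is invariant under this shift. Moreover, multiplying prices in $[-1,0]$ by a factor in $(0,1]$ changes the sign of no reduced cost. The same argument therefore applies at every iteration, and the prices converge to zero. At $p=0$ the cut $N\setminus\{0\}$ has surplus 155, so the limit is not optimal. □
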